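# An Elementary Proof of the Conditional Inapproximability of Polynomial Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Rogaway showed that, unless NP has algorithms running in time $n^{O(\log\log n)}$, no polynomial-time algorithm approximates the maximum of a polynomial over a polytope within a constant factor. His result holds even for sums of products of $x_i$'s and $(1-x_j)$'s over the unit cube, and it rests on the inapproximability of clique. We give a short, self-contained proof of the whole result, including this restricted case, under the same assumption. It uses no prior hardness of approximation, and it replaces the usual low-degree testing theorems by a half-page lemma. For general polytopes we also give a one-paragraph proof that assumes only P $\ne$ NP.

## 1 Introduction

Maximizing a linear function over a polytope takes polynomial time. For polynomial objectives the exact problem is NP-hard, so it is natural to ask for an approximate maximum.

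Rogaway [14] ruled out every constant factor, assuming that NP does not have algorithms of running time $n^{O(\log\log n)}$. His proof covers a *restricted case*, in which the region is the unit cube and the objective is a sum of products of $x_i$'s and $(1-x_j)$'s. It uses an identity of Ebenegger, Hammer and de Werra [11] to reduce from independent set, and then quotes the clique theorem of Feige, Goldwasser, Lovász, Safra and Szegedy [12]. With the PCP theorem [3, 4], the assumption can be weakened to P $\ne$ NP; see Bellare and Rogaway [6].

In these proofs the difficulty lies in the quoted theorem. The argument of [12] combines a multilinearity test (see also [13]), the sum-check protocol, pairwise independent sampling and repetition. Dinur's proof of the PCP theorem [9] needs expanders, gap amplification and composition. The recent algebraic proof of Amireddy, Behera, Srinivasan, Sudan and Willumsgaard [2] quotes the low-degree testing theorem of [3] and builds two further encodings on it.

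Here we prove Rogaway's theorem, with its restricted case and under its original assumption, directly from 3SAT (Theorem 4.1). Besides the NP-completeness of 3SAT, we use only interpolation and the fact that a nonzero polynomial has few zeros. We do not recover the restricted case under P $\ne$ NP.

The simplification comes from the way a table of field elements is read. To read the entry at $y$, we walk to $y$ from a random point $x$, one coordinate at a time, and require the table to be exactly quadratic on each line we use. Reading whole lines is cheap, because the objective needs a term only for each *accepted* answer. We never show that the table is close to a single polynomial. It is enough to have one polynomial for each starting point $x$, and this follows from an induction in which the errors simply add (Lemma 3.2). The resulting gap needs no amplification.

We have not found that lemma in the literature, but the ideas around it are borrowed. The arithmetization of 3SAT and testing along axis-parallel lines come from Babai, Fortnow and Lund [5]. Listing accepted answers is the idea of [12]. The certificate that a polynomial vanishes on the cube is that of Ben-Sasson and Sudan [7], packed into one polynomial as in [1]. We read it by taking a difference, as in the self-corrector of Blum, Luby and Rubinfeld [8]. Decoding relative to a reference point appears in direct product testing [10].

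For general polytopes much less is needed. If the objective may be negative, a folklore trick creates a gap: subtract a threshold from an NP-hard objective and rescale. This says nothing about nonnegative objectives, such as those of the restricted case. Theorem 4.2 shows in one paragraph that, if P $\ne$ NP, there is no polynomial-time constant-factor approximation even for a single monomial that is nonnegative on the polytope. Either of our two theorems, on its own, implies the theorem as displayed in [14].

## 2 Framework for Approximation and Reduction

### 2.1 Approximation Algorithms

We follow the conventions of [14]. Each solution of an instance has a *utility*, computable in polynomial time, and infeasible solutions have utility $0$. The optimum is written $f^*$. A *constant-factor approximation algorithm* always returns a solution of utility at least $f^*/\mu-\alpha$, for some constants $\mu\ge1$ and $\alpha\ge0$.

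### 2.2 Gap Reductions

Formulas are in conjunctive normal form, with three literals per clause. A *$\gamma$-gap reduction* maps a formula $\varphi$ to an instance and a number $N\ge\gamma$ such that

- $f^*\ge N$ if $\varphi$ is satisfiable, and
- $f^*\le N/\gamma$ if it is not.

**Proposition 2.1** *Suppose that for every integer $\gamma\ge2$ a problem has a $\gamma$-gap reduction running in time $t_\gamma(n)\ge n$. If the problem has a polynomial-time constant-factor approximation algorithm, then 3SAT can be decided in time $t_\gamma(n)^{O(1)}$ for some $\gamma$.*

**Proof:** Take $\gamma>\mu(1+\alpha)$ and run the algorithm on the instance. If $\varphi$ is satisfiable, the utility obtained is at least $N/\mu-\alpha>(1+\alpha)N/\gamma-\alpha\ge N/\gamma$. Otherwise it is at most $N/\gamma$. ■

## 3 Preliminaries

### 3.1 Two Continuous Optimization Problems

POLYNOMIAL PROGRAMMING
*Instance:* A polynomial $f$, written as a sum of terms $c\prod_{i\in I}\xi_i$, and a system of linear inequalities.
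*Utility of solutions:* A point $\xi$ satisfying the inequalities has utility $f(\xi)$.

POLYNOMIAL PROGRAMMING – RESTRICTED CASE
*Instance:* A list of terms $\prod_{i\in I}\xi_i\prod_{j\in J}(1-\xi_j)$, each with $I\cap J=\emptyset$. Their sum is $f$.
*Utility of solutions:* A point $\xi$ of the unit cube has utility $f(\xi)$.

A restricted instance becomes a general one with the same optimum if we replace each $1-\xi_j$ by a new variable $\xi_j'$ and impose $0\le\xi_j\le1$ and $\xi_j+\xi_j'=1$.

### 3.2 Properties of Polynomials over Finite Fields

Let $k\ge4$ be a power of two, and let $\mathbb F$ be the field with $q=k^7$ elements. All random choices are uniform. Every function $\{0,1\}^d\to\mathbb F$ extends to a unique multilinear polynomial. We also use the Schwartz–Zippel bound [15].

**Proposition 3.1** *A nonzero polynomial of total degree at most $D$ vanishes at a random point of $\mathbb F^d$ with probability at most $D/q$.*

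Let $\mathcal Q_d$ be the set of polynomials over $\mathbb F$ in $d$ variables that have degree at most $2$ in each variable. For $x,y\in\mathbb F^d$, the *path from $x$ to $y$* consists of the $d$ lines

$$\{(y_1,\dots,y_{i-1},\,t,\,x_{i+1},\dots,x_d):t\in\mathbb F\},\qquad i=1,\dots,d.$$

The last line contains $y$. The path is *clean* for a table $a:\mathbb F^d\to\mathbb F$ if, on each of its lines, $a$ is a polynomial of degree at most $2$ in $t$.

**Lemma 3.2** *For every $d\le k$ and every $a:\mathbb F^d\to\mathbb F$ there are polynomials $G_x\in\mathcal Q_d$, one for each $x\in\mathbb F^d$, such that*

$$\Pr_{x,y}\big[\text{the path from $x$ to $y$ is clean and } a(y)\ne G_x(y)\big]\le 5d/k .$$

**Proof:** We use induction on $d$. For $d=0$, take $G$ to be the constant $a$.

For $d\ge1$, write the endpoints as $(x,t)$ and $(y,t')$, with $x,y\in\mathbb F^{d-1}$. The path consists of the path from $x$ to $y$ in the slice $a(\cdot,t)$, followed by the line $a(y,\cdot)$. Let $S_{x,t}\in\mathcal Q_{d-1}$ be the polynomial that the induction hypothesis gives for this slice and the starting point $x$. Given $x$, say that $t$ *matches* $y$ if $a(y,\cdot)$ has degree at most $2$ and $a(y,t)=S_{x,t}(y)$.

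By induction, the probability that the path is clean but $t$ does not match $y$ is at most $5(d-1)/k$. So it suffices to find, for each fixed $x$, polynomials $H_t\in\mathcal Q_d$ with

$$\Pr_{t,y}\big[\,t\text{ matches }y\text{ and }a(y,\cdot)\ne H_t(y,\cdot)\,\big]\le5/k,\tag{1}$$

and to set $G_{(x,t)}=H_t$. Fix $x$ and write $S_t=S_{x,t}$.

Along with $t$ and $y$, choose a random $k$-element set $K\subseteq\mathbb F\setminus\{t\}$. For each three elements of $K$, interpolation in the last variable gives an $H\in\mathcal Q_d$ with $H(\cdot,e)=S_e$ at those three elements $e$. These polynomials form a set $L_K$ of size at most $k^3/6$. Let $H_{t,K}$ be a member of $L_K$ whose slice at $t$ is $S_t$, or $0$ if there is none. Consider three events.

(i) *$t$ matches $y$, but fewer than three elements of $K$ do.* Fix $y$ and the set $K\cup\{t\}$, in which $t$ is then uniform. The event requires that at most three elements of this set match $y$ and that $t$ be one of them. Its probability is at most $3/(k+1)$.

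(ii) *Some $H\in L_K$ has $H(y,t)=S_t(y)$ although $H(\cdot,t)\ne S_t$.* Fix $t$ and $K$. By Proposition 3.1 the probability is at most $(k^3/6)(2d/q)\le1/k$.

(iii) *Two distinct members of $L_K$ have the same slice at $t$.* Fix $K$. Each pair has the same slice for at most two values of $t$, so the probability is at most $(k^3/6)^2/(q-k)\le1/k$.

Suppose that $t$ matches $y$ and none of these events occurs. Since (i) fails, three elements of $K$ match $y$; let $H\in L_K$ be their interpolant. Then $H(y,\cdot)$ and $a(y,\cdot)$ have degree at most $2$ and agree at three points, so they are equal. In particular $H(y,t)=S_t(y)$. Since (ii) fails, $H(\cdot,t)=S_t$. Since (iii) fails, $H=H_{t,K}$.

Thus (1) holds for $H_{t,K}$ on average over $K$. Fixing the best $K$ for each $t$ gives $H_t$. ■

## 4 The Hardness of Polynomial Optimization

**Theorem 4.1** *Assume that* NP $\not\subseteq$ DTIME$(n^{O(\log\log n)})$. *Then neither* POLYNOMIAL PROGRAMMING *nor its restricted case has a polynomial-time constant-factor approximation algorithm.*

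**Proof:** By Proposition 2.1 and Section 3.1, it suffices to give, for each fixed $\gamma$, a $\gamma$-gap reduction to the restricted case that runs in time $n^{O(\log\log n)}$.

Let $\varphi$ have length $n\ge2$, and name its variables by strings in $\{0,1\}^s$, where $s=\lceil\log_2n\rceil$. Put $h=3s+3$ and $m=2h$. Let $k$ be the least power of two with $k\ge26\gamma m$, and let $\mathbb F$ and $q=k^7$ be as in Section 3.2.

*The tests.* Write a point of $\mathbb F^h$ as $r=(u_1,u_2,u_3,\sigma_1,\sigma_2,\sigma_3)$, with $u_i\in\mathbb F^s$ and $\sigma_i\in\mathbb F$. A Boolean $r$ stands for the clause "for some $i$, variable $u_i$ has value $\sigma_i$." Let $C$ be the multilinear polynomial that is $1$ at the clauses of $\varphi$ and $0$ elsewhere on $\{0,1\}^h$. For $a:\mathbb F^s\to\mathbb F$, define

$$P_a(r)=C(r)\prod_{i=1}^3\big(a(u_i)-\sigma_i\big),\qquad \Delta(r)=(r_1^2-r_1,\dots,r_h^2-r_h).$$

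We test a pair of tables $a:\mathbb F^s\to\mathbb F$ and $b:\mathbb F^m\to\mathbb F$. There is one test for each $x\in\mathbb F^m$ and $r,z\in\mathbb F^h$, so there are $N=q^{2m}\ge\gamma$ tests. Let $\bar x$ denote the first $s$ coordinates of $x$. The test *passes* if

- the paths from $\bar x$ to $u_1$, $u_2$ and $u_3$ are clean for $a$,
- the paths from $x$ to $(r,z)$ and to $(r,z+\Delta(r))$ are clean for $b$, and
- the values at these five endpoints satisfy

$$P_a(r)=b(r,z+\Delta(r))-b(r,z).\tag{2}$$

*If $\varphi$ is satisfiable, some tables pass every test.* Let $a$ be the multilinear extension of a satisfying assignment. Then $P_a$ lies in $\mathcal Q_h$ and vanishes on $\{0,1\}^h$. Dividing successively by $r_1^2-r_1,\dots,r_h^2-r_h$ gives quotients $Q_1,\dots,Q_h\in\mathcal Q_h$ and a multilinear remainder. The remainder vanishes on $\{0,1\}^h$, so it is zero. Hence $P_a=\sum_i(r_i^2-r_i)Q_i$. Put $b(r,z)=\sum_iz_iQ_i(r)$. Since $a\in\mathcal Q_s$ and $b\in\mathcal Q_m$, every path is clean, and (2) always holds.

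*If $\varphi$ is unsatisfiable, any tables pass at most $N/\gamma$ tests.* Lemma 3.2 gives polynomials $A_{\bar x}\in\mathcal Q_s$ for $a$ and $B_x\in\mathcal Q_m$ for $b$. In a random test, each of the five paths has uniform and independent endpoints. So, except with probability $25m/k$, a passing test has $(r,z)$ as a zero of

$$R_x(r,z)=P_{A_{\bar x}}(r)-B_x(r,z+\Delta(r))+B_x(r,z).$$

For each fixed $x$, this is a polynomial in $(r,z)$ of total degree at most $4m$.

It is not the zero polynomial. Assign variable $u$ the value $1$ if $A_{\bar x}(u)=1$, and $0$ otherwise. Some clause $r$ of $\varphi$ is violated. There $C(r)=1$, $\Delta(r)=0$, and $A_{\bar x}(u_i)\ne\sigma_i$ for all $i$, so $R_x(r,0)\ne0$.

By Proposition 3.1, a random test therefore passes with probability at most $25m/k+4m/q\le26m/k\le1/\gamma$.

*The objective.* Identify $\mathbb F$ with the bit strings of length $\log_2q$, and introduce a real variable for each bit of each table entry. A test reads the entries on at most $5m$ lines. A *view* of the test is an assignment of values to these entries under which it passes. The *term* of a view is the product, over the bits it assigns, of $\xi$ if the bit is $1$ and $1-\xi$ if it is $0$, where $\xi$ is that bit's variable. Let $f$ be the sum of the terms of all views of all tests. This is an instance of the restricted case.

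A vertex of the unit cube is a pair of tables, and $f$ there counts the tests they pass. Since $f$ is affine in each variable, its maximum is attained at a vertex. Hence $f^*=N$ if $\varphi$ is satisfiable, and $f^*\le N/\gamma$ otherwise.

Finally, a view is determined by three coefficients on each line. We list the views of a test by trying at most $q^{15m}$ choices and discarding those that disagree on a shared entry or violate (2). As $m=O(\log n)$ and $q=(\log n)^{O(1)}$, the construction takes time $q^{O(m)}n^{O(1)}=n^{O(\log\log n)}$. ■

The constant-factor clique theorem of [12] follows under the same assumption. Take the terms of $f$ as vertices, and join two of them unless they assign some bit opposite values. The largest clique has size $f^*$.

When general linear constraints are allowed, they can carry the clauses themselves. The next proof uses nothing from Section 3.2.

**Theorem 4.2** *Assume that* P $\ne$ NP. *Then* POLYNOMIAL PROGRAMMING *has no polynomial-time constant-factor approximation algorithm, even when the objective is a single monomial that is nonnegative on the feasible region.*

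**Proof:** By Proposition 2.1, it suffices to give a polynomial-time $\gamma$-gap reduction for each fixed $\gamma$. For a formula with $v\ge1$ variables, take real variables $\xi_1,\dots,\xi_v\in[-3,3]$. Give the $i$th positive literal the value $\xi_i$ and its negation the value $-\xi_i$. For each clause, require the values of its three literals to sum to at least $-3$. The origin is feasible. The objective is $\prod_i\xi_i^{2\gamma}$, written as a product of distinct variables by using $2\gamma$ copies of each $\xi_i$, constrained to be equal. Put $N=9^{\gamma v}$.

A satisfying assignment, written with values $\pm3$, is feasible and has utility $N$. If the formula is unsatisfiable, then the signs of any feasible point, with $0$ read as true, violate some clause. The three values in that clause are nonpositive and sum to at least $-3$, so some $|\xi_i|\le1$. The utility is then at most $N/9^\gamma\le N/\gamma$. ■
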